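# The least favourable censoring in Laguerre hazard regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of a hazard rate $\lambda$ on $m$ Laguerre functions has a variance term $V_m/n$, where $V_m$ is a trace depending on the censoring law. We ask how large censoring can make this trace. We give an explicit functional $\Sigma$ such that $V_m=O(m)$ uniformly over all censoring laws if and only if $\Sigma(\lambda)<\infty$. Under a uniform integrability condition, met by every bounded hazard, the worst case is asymptotically equal to $\Sigma(\lambda)m$. Without censoring, $V_m$ is of order $m$ if and only if the cumulative hazard grows linearly. The linear order conjectured by Brunel and Comte thus fails for most classical lifetime models, and we give the true orders. The proofs rest on bounds for the Christoffel function of an arbitrary monotone weight.

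**Keywords.** Christoffel function. Hazard rate. Laguerre basis. Right censoring. Variance term.

## 1. Introduction

Suppose that we observe
$$Z_i=X_i\wedge C_i,\qquad \delta_i=\mathbf 1_{\{X_i\le C_i\}},\qquad i=1,\dots,n,$$
where the lifetimes $X_i$ are i.i.d. with hazard rate $\lambda$, and the censoring times $C_i$ are i.i.d. copies of a variable $C$, independent of the lifetimes. Let $S_Z$ be the survival function of $Z_1$.

Plancade (2011) and Comte *et al.* (2011) estimate $\lambda$ by least squares on a compact set. Brunel and Comte (2021) extend the method to the half-line, using the Laguerre functions $\varphi_0,\dots,\varphi_{m-1}$. Under a stability condition, they bound the risk by a squared bias, a remainder of order $1/n$, and a multiple of $V_m/n$, where
$$V_m=\mathrm{Tr}(\Psi_{m,Z}^{-1}\Psi_{m,\lambda S_Z}),\qquad \Psi_{m,Z}=\Big(\int\varphi_j\varphi_kS_Z\Big)_{j,k},\qquad \Psi_{m,\lambda S_Z}=\Big(\int\varphi_j\varphi_k\lambda S_Z\Big)_{j,k}.$$
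They show that $V_m/n$ is exactly the expected squared supremum of the underlying empirical process, and they use its empirical version as a penalty. A similar trace occurs in heteroscedastic regression, see Comte and Genon-Catalot (2020).

The known linear bounds on $V_m$ require $\lambda$ to be bounded or $S_Z$ to be bounded from below. The second condition fails on the half-line, and the first excludes many usual models. From numerical experiments, Brunel and Comte conjecture that $V_m$ nevertheless grows linearly in general.

The censoring law is a nuisance parameter, and it enters both matrices. We therefore ask: *for a given hazard, how large can censoring make $V_m$, and which censoring is the worst?* Theorem 2.1 answers up to a universal constant for every hazard, and with the exact asymptotic constant for a class containing all bounded hazards. We also settle the conjecture. It holds for a finite follow-up as soon as $\lambda\in\mathbb L^q$ for some $q>2$, and it can fail for $q=2$. Without censoring, it holds only for tails of exponential type.

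The problem amounts to estimating a Christoffel function. Precise estimates are known for doubling weights (Mastroianni and Totik, 2000) and for exponential weights with a regular exponent (Levin and Lubinsky, 2005). Weak limits are known for a fixed regular measure with compact support (Simon, 2009). Our weight is only monotone, and the worst one varies with $m$. To our knowledge, the bounds of Proposition 2.1 and Lemma 5.5, which are uniform over such weights, are new. We borrow the loop equation from random matrix theory (Johansson, 1998), a weak type estimate from the theory of Volterra operators (Gohberg and Krein, 1970), Boole's computation of level sets (see Loomis, 1946), and a fixed point construction from free probability (Belinschi and Bercovici, 2007).

Section 2 deals with censored observations and Section 3 with uncensored ones. Section 4 concludes, and proofs are gathered in Section 5.

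## 2. The variance term in presence of right censoring

**2.1. Notations.** A hazard rate is any function $\lambda\ge0$ which is integrable on bounded subsets of $[0,\infty)$. We set $\Lambda(x)=\int_0^x\lambda$. The variable $C$ has an arbitrary law on $(0,\infty]$, with survival function $S_C$. We write $V_m(\lambda,C)$ when needed, and $u\asymp v$ when $u/v$ eventually stays between two positive constants. For a Borel set $E\subset(0,\infty)$, $|E|$ is its Lebesgue measure and $\ell(E)=\int_Edx/x$.

The functions $\varphi_0,\dots,\varphi_{m-1}$ span $\{p(x)e^{-x}:p\in\mathcal P_m\}$, where $\mathcal P_m$ is the space of polynomials of degree less than $m$. Let $(p_j)$ be the orthonormal polynomials of the nonincreasing weight
$$w(x)=e^{-2x-\Lambda(x)}S_C(x),$$
and let $\|p\|_w^2=\int p^2w$. Define
$$K_m(x,y)=\sum_{j<m}p_j(x)p_j(y),\qquad k_m(x)=K_m(x,x)=\max_{p\in\mathcal P_m,\ \|p\|_w\le1}p(x)^2,\qquad \rho_m=k_mw. \tag{1}$$
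The trace $V_m$ is invariant under a change of basis, so that
$$V_m=\int\lambda\rho_m,\qquad \int\rho_m=m.$$
Thus $\rho_m$ describes how the $m$ degrees of freedom are spread over time.

**2.2. A distribution-free bound.** No censoring law can concentrate $\rho_m$ too much.

**Proposition 2.1.** *For all $\lambda$, $C$, $m\ge1$ and every Borel set $E\subset(0,\infty)$,*
$$\int_E\rho_m\le m\sqrt{10\,\ell(E)},\qquad\qquad \int_E\rho_m\le8\sqrt{\rho_m(0)\,|E|}. \tag{2}$$
*Moreover, $x\rho_m(x)\le3m^2$ and $\rho_m(x)\le8\rho_m(0)$ for all $x$.*

**2.3. The worst case.** Let $\overline V_m(\lambda)=\sup_CV_m(\lambda,C)$. Let $\mathcal F$ be the set of probability measures $\nu=\sum_{j=1}^Nq_j\delta_{\tau_j}$ with $N\ge1$, $q_j>0$ and $0<\tau_1<\dots<\tau_N$. For $\nu\in\mathcal F$ and a Borel function $h\ge0$, set
$$g_\nu(x)=\frac1\pi\Big(\frac1x\sum_{j=1}^N\frac{q_j}{\tau_j-x}\Big)_+^{1/2},\qquad \Sigma(h)=\sup_{\nu\in\mathcal F}\int_0^\infty h\,g_\nu .$$
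Each $g_\nu$ is a probability density (Lemma 5.2). For $N=1$, it is the arcsine density on $(0,\tau_1)$.

**Theorem 2.1.** *There is a universal constant $c_\star$ such that the following holds for every hazard rate $\lambda$.*

(i) *We have*
$$\Sigma(\lambda)\le\liminf_{m\to\infty}\frac{\overline V_m(\lambda)}m\le\sup_{m\ge1}\frac{\overline V_m(\lambda)}m\le c_\star\Sigma(\lambda).$$

(ii) *If $\Sigma((\lambda-A)_+)\to0$ as $A\to\infty$, in particular if $\lambda$ is bounded, then $\overline V_m(\lambda)/m\to\Sigma(\lambda)$.*

(iii) *For every $\nu\in\mathcal F$, there are censoring variables $C^{(m)}$ with values in $\{\tau_1,\dots,\tau_N\}$ such that $\liminf V_m(\lambda,C^{(m)})/m\ge\int\lambda g_\nu$.*

Hence $V_m$ can be replaced by $c_\star\Sigma(\lambda)m$ in the risk bounds of Brunel and Comte, and no linear bound valid for all censoring laws is smaller by more than the factor $c_\star$. By (iii), the worst case is approached by studies in which finitely many cohorts enter at different dates and are followed until a common closing date.

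The functional $\Sigma$ can be estimated from level sets. For $u\in[0,\infty]$, let
$$\Theta(u)=\frac2\pi\arccos(e^{-u/2}),\qquad \Sigma^*(h)=\int_0^\infty\Theta\big(\ell\{h>t\}\big)\,dt .$$

**Proposition 2.2.** *For every Borel set $E$, $\Sigma(\mathbf 1_E)=\Theta(\ell(E))$. Consequently,*
$$\sup_{t>0}\,t\,\Theta(\ell\{h>t\})\le\Sigma(h)\le\Sigma^*(h). \tag{3}$$
*Moreover, $\overline V_m(\lambda)\le6\,\Sigma^*(\lambda)\,m$ for all $m$.*

By (3), the condition of Theorem 2.1 (ii) holds whenever $\Sigma^*(\lambda)<\infty$. Since $\Theta(u)\le\min(1,\sqrt u)$, this covers every $\lambda\in\mathbb L^\infty+\mathbb L^q(dx/x)$ with $q>2$.

**Examples.**

(a) *Periods of excess risk.* If $\lambda=a+b\mathbf 1_E$ with $a,b\ge0$, then
$$\frac{\overline V_m(\lambda)}m\longrightarrow a+\frac{2b}\pi\arccos\exp\Big(-\frac12\int_E\frac{dx}x\Big).$$
The worst slope depends on $E$ only through its logarithmic length.

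(b) *The direction of time matters.* Let $\chi(t)=t^{-1/2}/\log(e/t)$ on $(0,1)$ and $\chi=0$ elsewhere. The hazard $1+\chi(1-x)$ is locally square integrable, but $\nu=\delta_1$ shows that $\Sigma=\infty$. Its mirror image $1+\chi(x-1)$ has $\Sigma\le2$ (see Section 5.3).

**2.4. Specific cases.** For a fixed censoring law with bounded support, the slope does not depend on how $S_C$ vanishes.

**Proposition 2.3.** *Assume that $\tau=\sup\{x:S_C(x)>0\}<\infty$, and let*
$$I=\frac1\pi\int_0^\tau\frac{\lambda(x)\,dx}{\sqrt{x(\tau-x)}}.$$
*Then $\liminf V_m/m\ge I$. If $\lambda\in\mathbb L^q(0,\tau)$ for some $q>2$, then $V_m/m\to I<\infty$.*

For continuous $\lambda$, this limit also follows from Simon (2009). The exponent is optimal: the first hazard of Example (b), with $C=1$, gives $V_m/m\to\infty$.

**Proposition 2.4.** *If $\lambda$ is nondecreasing, then $V_m(\lambda,C)\le V_m(\lambda,\infty)$ for all $C$ and $m$. If $\lambda$ is nonincreasing, the inequality is reversed.*

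For an increasing hazard, the least favourable censoring is therefore no censoring.

## 3. Uncensored observations and classical models

**Theorem 3.1.** *Assume that $C=\infty$.*

(i) *We have $V_m=\rho_m(0)-2m$. Consequently, $\Lambda\le\tilde\Lambda$ implies $V_m(\lambda,\infty)\le V_m(\tilde\lambda,\infty)$.*

(ii) *We have*
$$\liminf_{x\to\infty}\frac{\Lambda(x)}x\le\liminf_{m\to\infty}\frac{V_m}m\le\limsup_{m\to\infty}\frac{V_m}m\le\limsup_{x\to\infty}\frac{\Lambda(x)}x.$$

(iii) *$V_m=O(m)$ if and only if $\Lambda(x)=O(x)$ at infinity. Likewise, $V_m\asymp m$ if and only if $\Lambda(x)\asymp x$ at infinity.*

(iv) *If $\Lambda(x)/x$ is nondecreasing and $2a_m+\Lambda(a_m)=8m$, then*
$$\frac{m^2}{84\,a_m}\le V_m+2m\le\frac{16\,m^2}{a_m}.$$

For regular exponents, the order of $\rho_m(0)$ in (iv) is contained in Levin and Lubinsky (2005). We can now treat all the models listed by Brunel and Comte.

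**Corollary 3.1.** *Without censoring, the following holds.*

| Model | $V_m$ |
|---|---|
| Exponential or Gamma, with rate $\theta$ | $\sim\theta m$ |
| Weibull, shape $\alpha>1$ | $\asymp m^{2-1/\alpha}$ |
| Weibull, shape $1/2<\alpha<1$ | $\asymp m^{\alpha}$ |
| Gompertz–Makeham | $\asymp m^2/\log m$ |
| Log-logistic with shape $>1/2$, log-normal, or $\lambda(x)=\theta/(1+x)$ | $\asymp\sqrt m$ |

The conjecture came from plots of the empirical trace, for $m\le20$, with the hazards $1/3$, $3/(1+x)$ and $x$. The orders of $V_m$ in these three cases are $m$, $m^{1/2}$ and $m^{3/2}$.

## 4. Concluding remarks

The order of the variance term ranges from $\sqrt m$ to $m^2/\log m$ among standard models. This supports the use of a trace as a penalty, since no multiple of the dimension has the right order in all of them.

Our results concern the theoretical trace. They do not relax the stability condition, which restricts the dimensions available for a given $n$. The least favourable censoring laws depend on $m$. We have not optimized $c_\star$, and when $\Sigma(\lambda)$ is finite but the condition of Theorem 2.1 (ii) fails, we obtain the worst slope only up to this constant.

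## 5. Proofs

**5.1. Preliminary results.** Let $\sigma=-dw$, a probability measure on $(0,\infty)$. By Fubini's theorem,
$$\int h\,d\sigma=h(0)+\int h'w \tag{4}$$
for every $C^1$ function $h$ with polynomially bounded derivative. As $\int p_jp_j'w=0$ and $\int xp_jp_j'w=j$, we get
$$\int k_m\,d\sigma=\rho_m(0),\qquad\int xk_m(x)\,d\sigma(x)=m^2. \tag{5}$$
Hence $\mu_m=m^{-1}\rho_m\,dx$ and $\nu_m=m^{-2}xk_m\,d\sigma$ are probability measures. Weak convergence is always understood on the compact space $[0,\infty]$. For a measure $\mu$ on this space and $z\notin[0,\infty)$, set
$$T_\mu(z)=\int\frac z{z-x}\,d\mu(x),\qquad G_m(z)=\int\frac{\rho_m(x)}{z-x}\,dx,$$
where $z/(z-\infty)=0$. The values $T_\mu(-s)\ge0$, $s>0$, determine a probability measure $\mu$.

We use two classical facts. First, let $(\xi_1,\dots,\xi_m)$ have a density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_iw(x_i)$. Its one-point intensity is $\rho_m$, and its two-point intensity is $\rho_m(x)\rho_m(y)-K_m(x,y)^2w(x)w(y)$, see König (2005). In particular,
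$$k_m(x_1)=\text{const}\cdot\int\prod_{i<j}(x_i-x_j)^2\prod_{i\ge2}w(x_i)\,dx_2\cdots dx_m, \tag{6}$$
and $\mathrm{Var}\sum_if(\xi_i)=\int|f|^2\rho_m-\sum_{i,j<m}|\int fp_ip_jw|^2\le\int|f|^2\rho_m$.

Second, let $G$ be analytic on the upper half-plane $\mathbb H$, with $\mathrm{Im}\,G\le0$ and $iyG(iy)\to1$ as $y\to\infty$. Then $G$ is the Cauchy transform $\int(z-x)^{-1}d\mu(x)$ of a probability measure on $\mathbb R$, see Akhiezer (1965). It has nontangential limits a.e., and $-\pi^{-1}\mathrm{Im}\,G(x+i0)$ is the density of the absolutely continuous part of $\mu$. Square roots are principal throughout. It follows that $\sqrt{G_1}\sqrt{G_2}$ is such a Cauchy transform whenever $G_1$ and $G_2$ are.

**Lemma 5.1.** *For $z\notin[0,\infty)$,*
$$\big|m^2z^{-2}T_{\nu_m}(z)-G_m(z)^2\big|\le\int\frac{\rho_m(x)}{|z-x|^2}\,dx.$$

*Proof.* Let $g(x)=x/(z-x)$, so that $\frac{g(x)-g(y)}{x-y}=\frac z{(z-x)(z-y)}$. Differentiating (6) and symmetrizing gives
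$$\int gk_m'w=\mathbb E\sum_{i\ne j}\frac{g(\xi_i)-g(\xi_j)}{\xi_i-\xi_j}.$$
Applying (4) to $gk_m$, we obtain $m^2z^{-1}T_{\nu_m}(z)=z\,\mathbb E\big[(\sum_i(z-\xi_i)^{-1})^2\big]$. The variance bound concludes. □

**Lemma 5.2.** *For every probability $\nu$ on $[0,\infty]$, there is a unique probability $\mu[\nu]$ with $T_{\mu[\nu]}^2=T_\nu$. The map $\nu\mapsto\mu[\nu]$ is weakly continuous, and $\mu[\nu]=g_\nu\,dx$ for $\nu\in\mathcal F$. If $\nu_m\to\nu$ along a sequence $m\to\infty$, the weight being allowed to depend on $m$, then $\mu_m\to\mu[\nu]$.*

*Proof.* Uniqueness follows from the values at $z=-s$. For $\nu\in\mathcal F$, consider the Cauchy transform $\sqrt{1/z}\,\sqrt{\sum_jq_j/(z-\tau_j)}$. It extends continuously to $\mathbb R\setminus\{0,\tau_1,\dots,\tau_N\}$, with imaginary part $-\pi g_\nu\mathbf 1_{(0,\infty)}$. Its singularities are inverse square roots, so there are no atoms. Thus $\mu[\nu]=g_\nu\,dx$.

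The relation $T_\mu^2=T_\nu$ passes to weak limits and $\mathcal F$ is dense, so compactness gives existence and continuity. Lemma 5.1 yields $|T_{\nu_m}(-s)-T_{\mu_m}(-s)^2|\le1/m$, which gives the last assertion. □

**5.2. Proof of Proposition 2.1.** The following lemma is a finite-dimensional weak type estimate for triangular truncation.

**Lemma 5.3.** *Let $A$ be a real triangular matrix such that $A+{}^tA$ is nonnegative definite, with trace $b$. For every integer $j\ge0$, there is a subspace of codimension at most $j$ on which $\|Av\|\le\frac{5b}{4(j+1)}\|v\|$.*

*Proof.* We may assume that the $(j+1)$-th largest singular value $s$ exists and is positive. The diagonal entries of $A$ are nonnegative, so for $t>0$,
$$e^{tb}\ge\det(I+tA)^2=\det\big(I+t(A+{}^tA)+t^2\,{}^tAA\big)\ge\det(I+t^2\,{}^tAA)\ge(1+t^2s^2)^{j+1}.$$
Take $t=2/s$ and use $2/\log5<5/4$. □

If $F\subset\mathcal P_m$ has codimension at most $j$, an orthonormal basis adapted to $F$ gives
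$$\int_E\rho_m\le j+\int_E\ \max_{p\in F,\ \|p\|_w\le1}p(x)^2w(x)\,dx. \tag{7}$$

The operator $Ap=xp'+p/2$ is triangular in the basis $(p_i)$, with trace $m^2/2$. By (4), $2\langle Ap,p\rangle_w=\int xp^2d\sigma\ge0$. Since $w$ is nonincreasing,
$$xp(x)^2w(x)=2w(x)\int_0^xp\,Ap\le2\|p\|_w\|Ap\|_w.$$
Lemma 5.3 with $j=0$ gives $x\rho_m(x)\le5m^2/2$. For general $j$, (7) gives $\int_E\rho_m\le j+r^2/(j+1)$, where $r^2=5m^2\ell(E)/2$. The choice $j=\lfloor r\rfloor$ proves the first bound in (2).

Now let $D$ be the matrix of $p\mapsto p'$, which is strictly upper triangular. By (4), $D+{}^tD=B_1-B_2$, where $B_1=(\int p_ip_l\,d\sigma)_{i,l}$ and $B_2=(p_i(0)p_l(0))_{i,l}$. Both matrices are nonnegative definite with trace $\kappa=\rho_m(0)$. If $A_i$ is upper triangular with $A_i+{}^tA_i=B_i$, then $D=A_1-A_2$.

On a subspace of codimension at most $2j$, both $A_1$ and $A_2$ are bounded by $s=5\kappa/(4(j+1))$. There,
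$$p(x)^2w(x)\le p(0)^2+2\|p\|_w\|p'\|_w=2\langle A_2p,p\rangle_w+2\|p\|_w\|Dp\|_w\le6s\|p\|_w^2.$$
For $j=0$, we get $\rho_m\le15\kappa/2$. In general, (7) gives $\int_E\rho_m\le2j+2r^2/(j+1)$, where $r^2=15\kappa|E|/4$. The choice $j=\lfloor r\rfloor$ yields the bound $\sqrt{60\kappa|E|}$. □

**5.3. Proof of Proposition 2.2.** For $\nu\in\mathcal F$, we have $(\pi xg_\nu(x))^2=B(x)_+$, where $B(x)=\sum_jq_jx/(\tau_j-x)$. The function $B$ increases between its poles, with $B(0)=0$ and $B(\infty)=-1$. For $y>0$, it follows that $\{B>y\}=\bigcup_j(s_j,\tau_j)$, where $0<s_1<\tau_1<s_2<\dots<\tau_N$, and that
$$y-B(x)=(1+y)\prod_{j=1}^N\frac{x-s_j}{x-\tau_j}. \tag{8}$$
Taking $x=0$ gives $\ell\{B>y\}=\log(1+1/y)$. The decreasing rearrangement of $xg_\nu(x)$ with respect to $\ell$ is therefore $1/(\pi\sqrt{e^u-1})=\Theta'(u)$, whatever $\nu$. Hence
$$\int_Eg_\nu\le\Theta(\ell(E)), \tag{9}$$
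with equality if $E=\{B>y\}$.

Conversely, let $E=\bigcup_j(s_j,\tau_j)$, with endpoints ordered as above. Define $y$ by $\ell(E)=\log(1+1/y)$, and define $B$ by (8). By interlacing, $B(x)=-1+\sum_jr_j/(\tau_j-x)$ with $r_j>0$. As $B(0)=0$, the numbers $q_j=r_j/\tau_j$ sum to one. They define $\nu\in\mathcal F$ with $\{B>y\}=E$, so that equality holds in (9).

A Borel set of finite $\ell$-measure is approximated in $\ell$-measure by such unions, and (9) controls the error. Sets of infinite measure are treated through their subsets. This proves $\Sigma(\mathbf 1_E)=\Theta(\ell(E))$, and (3) follows from $t\mathbf 1_{\{h>t\}}\le h=\int_0^\infty\mathbf 1_{\{h>u\}}du$.

We record two by-products. If $E\subset(0,\varepsilon)$, the measures $\nu$ used above can be supported in $(0,\varepsilon)$. Also, $\pi xg_\nu\ge\sqrt y$ on $\{B>y\}$. By the same approximation and truncation of $h$,
$$\int_Eh\,d\ell\le\pi\sqrt{e^{\ell(E)}-1}\ \Sigma(h)\qquad\text{if }\ell(E)<\infty. \tag{10}$$

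For $u\le1/10$, we have $\Theta(u)\ge\frac2\pi\sqrt{1-e^{-u}}\ge\frac2\pi\sqrt{0.95u}$. Thus $\min(1,\sqrt{10u})\le6\Theta(u)$ for all $u$. Applying (2) to the level sets of $\lambda$ gives $V_m\le6\Sigma^*(\lambda)m$. □

To justify Example (b), consider the Cauchy transform $\sqrt{1/(z-1)}\sqrt{\sum_jq_j/(z-\tau_j)}$. Its density on $(1,\infty)$ is $\sqrt{x/(x-1)}\,g_\nu(x)\ge\chi(x-1)g_\nu(x)$. Hence $\int\chi(x-1)g_\nu(x)dx\le1$.

**5.4. Proof of Theorem 2.1.** Suppose that probability measures $\pi_r$ converge weakly to $\pi_\infty$ and satisfy $\pi_r(E)\le\sqrt{10\ell(E)}$ for all Borel $E\subset(0,\infty)$. The limit satisfies the same bound, first on open sets and then by outer regularity. By Lusin's theorem,
$$\int h\,d\pi_r\to\int h\,d\pi_\infty\quad\text{for every bounded Borel $h$ with compact support in }(0,\infty). \tag{11}$$
By (2) and (9), this applies to the measures $\mu_m$ and $g_\nu\,dx$. Since $\mathcal F$ is dense, every $\mu[\nu]$ has a density on $(0,\infty)$, still denoted by $g_\nu$. By monotone convergence,
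$$\int hg_\nu\le\Sigma(h)\quad\text{for all $h\ge0$ and all probabilities $\nu$ on }[0,\infty]. \tag{12}$$

**Step 1. Statement (iii) and the lower bound in (i).** Fix $\nu\in\mathcal F$ and $m$. For $\gamma$ in the probability simplex of $\mathbb R^N$, let $\mathbb P(C=\tau_j)=\gamma_j$. Then
$$\nu_m\{\tau_j\}=m^{-2}\tau_jk_m(\tau_j)e^{-2\tau_j-\Lambda(\tau_j)}\gamma_j.$$
These numbers are continuous in $\gamma$, because the Gram matrix of $w$ is linear in $\gamma$ and positive definite. Dividing them by their sum defines a continuous self-map of the simplex which sends each face into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. We choose $C^{(m)}$ so that the atoms of $\nu_m$ are proportional to the $q_j$.

By Proposition 2.1, the remaining mass of $\nu_m$ satisfies, for every $A>0$,
$$m^{-2}\int_0^{\tau_N}x(2+\lambda)\rho_m\le\frac{\tau_N(2+A)}m+3\int_0^{\tau_N}\lambda\mathbf 1_{\{\lambda>A\}}.$$
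It therefore tends to $0$. Thus $\nu_m\to\nu$ and $\mu_m\to g_\nu\,dx$. Applying (11) to truncations of $\lambda$ proves (iii), and hence the lower bound in (i).

**Step 2. The upper bound in (i).** In this step, $c$ denotes universal constants which may change from line to line.

**Lemma 5.4.** *Let $x>0$ and $z\in\mathbb H$ satisfy $\eta:=\mathrm{Im}\,z\le x$ and $|z-x|\le4\eta$. Then*
$$\rho_m(x)\le c\,|\mathrm{Im}\,G_m(z)|\,e^{c\eta|G_m(z)|}.$$

*Proof.* We may assume $w(x)>0$. Given $\xi_1=x$, the other points have intensity $r(t)=\rho_m(t)-K_m(x,t)^2w(t)/k_m(x)$. Thus $0\le r\le\rho_m$ and $\int(\rho_m-r)=1$. By (6),
$$\frac{k_m(y)}{k_m(x)}=\mathbb E\Big[\prod_{j\ge2}\frac{(y-\xi_j)^2}{(x-\xi_j)^2}\ \Big|\ \xi_1=x\Big].$$
Averaging in $y$ and using Jensen's inequality, we get
$$\frac1\eta\int_{x-\eta}^xk_m\ge k_m(x)\exp\Big(\int Lr\Big),\qquad L(t)=2\int_0^1\log\Big|1-\frac{v\eta}{x-t}\Big|\,dv.$$
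The function $L$ is bounded below by a universal constant. For $|x-t|\ge8\eta$, it equals $-\eta/(x-t)+O(\eta^2/(x-t)^2)$. Therefore, for all $t$,
$$L(t)\ge-\mathrm{Re}\,\frac\eta{z-t}-\frac{c\eta^2}{|z-t|^2}.$$
Since $|\eta/(z-t)|\le1$, this gives $\int Lr\ge-1-c\eta|G_m(z)|$. Finally, $w$ is nonincreasing, so
$$\frac{w(x)}\eta\int_{x-\eta}^xk_m\le\frac1\eta\int_{x-\eta}^x\rho_m\le25\,|\mathrm{Im}\,G_m(z)|.\qquad\square$$

**Lemma 5.5.** *For all $\lambda$, $C$ and $m$, there is a probability $\nu'$ on $(0,\infty)$ such that $\rho_m(x)\le cm\,(g_{\nu'}(x)+1/x)$ a.e.*

*Proof.* The idea is to move from $x$ to a point $z$ at which both Lemma 5.1 and Lemma 5.4 are effective, and to do so analytically in $x$.

For a probability $\nu$ on $(0,\infty)$, let $H_\nu(\zeta)=\int(\zeta-\log x)^{-1}d\nu(x)$. The function $(1-e^{-t})^{-1}-t^{-1}$ is bounded on $|\mathrm{Im}\,t|\le1$, and $|a-a'|^2\le|a^2-a'^2|$ for $a,a'$ in the fourth quadrant. Hence there is a universal $M\ge16$ such that
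$$\big|\sqrt{T_\nu(e^\zeta)}-\sqrt{H_\nu(\zeta)}\big|\le M\qquad\text{for }0<\mathrm{Im}\,\zeta\le1. \tag{13}$$

*Construction of $\nu'$.* On $\mathbb H$, set
$$R=\sqrt{H_{\nu_m}},\qquad\psi=\frac{Me^{i\pi/4}}{m(4M+R)}.$$
As $R$ lies in the fourth quadrant, $|\psi|\le1/4$ and $\arg\psi\in[\pi/4,3\pi/4]$. For $\zeta\in\mathbb H$, the map $\omega\mapsto\zeta+\psi(\omega)$ sends $\mathbb H$ into a compact subset of $\mathbb H$. By the Schwarz–Pick lemma, its iterates converge to a unique fixed point $\omega(\zeta)$. This point is analytic in $\zeta$ by Vitali's theorem.

Since $|R(\omega)|^2\le1/\mathrm{Im}\,\omega$, we can fix $\varepsilon>0$ so small that $|\psi|\ge\varepsilon$ on $\{\mathrm{Im}\,\omega\ge\varepsilon\}$. The function $\zeta\mapsto H_{\nu_m}(\omega(\zeta+i\varepsilon))$ is analytic for $\mathrm{Im}\,\zeta>-\varepsilon$, has negative imaginary part, and is equivalent to $1/\zeta$ as $\zeta\to i\infty$. It therefore equals $H_{\nu'}$ for some probability $\nu'$.

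*Pointwise estimate.* Fix $x>0$ and put
$$\omega=\omega(\log x+i\varepsilon),\qquad d=\omega-\log x=i\varepsilon+\psi(\omega),\qquad z=xe^d,\qquad\eta=\mathrm{Im}\,z.$$
Write $R=R(\omega)$ and $\Delta=|4M+R|\ge\max(4M,|R|)$. Then $\arg d\in[\pi/4,3\pi/4]$ and
$$\frac M{m\Delta}\le|d|\le\frac{2M}{m\Delta}\le\frac12,\qquad\frac{|d|}2\le\frac\eta{|z|}\le|d|.$$
In particular, $|z-x|\le2|z||d|\le4\eta$ and $\eta\le x|e^d-1|\le x$.

Let $G=G_m(z)$, $b=|\mathrm{Im}\,G|$, $U=\sqrt{T_{\nu_m}(z)}$ and $J=mU/z$. Lemma 5.1 and (13) give
$$|J^2-G^2|\le b/\eta,\qquad|U-R|\le M,\qquad\eta|J|\le m|d||U|\le4M.$$
It follows that $\eta|G|\le1+4M$, so $\rho_m(x)\le cb$ by Lemma 5.4. We distinguish two cases.

- If $|R|\le4M$, then $\eta\ge|z|/(16m)\ge x/(32m)$. Thus $xb\le x|G|\le cm$.
- If $|R|>4M$, then $\Delta\le2|R|$ and $|U|\ge|R|/2$, so $\eta|J|\ge M/8\ge2$. One of the numbers $|G\pm J|$ is at least $|J|$, so the other is at most $b/2$. Thus $b\le2|\mathrm{Im}\,J|$. Moreover, $|xJ-mR|=m|Ue^{-d}-R|\le mM+8M$.

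In both cases, $x\rho_m(x)\le cm(1+|\mathrm{Im}\,R|)$, where $R=\sqrt{H_{\nu'}(\log x)}$. Applying (13) to $\nu'$, we obtain for almost every $x$
$$\pi xg_{\nu'}(x)=\lim_{t\downarrow0}\big|\mathrm{Im}\sqrt{T_{\nu'}(xe^{it})}\big|\ge|\mathrm{Im}\,R|-M.\qquad\square$$

Let $h\ge0$ satisfy $\Sigma(h)<\infty$, and let $E=\{h>5\Sigma(h)\}$. Then $\ell(E)<\log2$. Otherwise a subset of measure $\log2$ would contradict (10), because $5\log2>\pi$. Lemma 5.5, (10) and (12) now give
$$\int h\,d\mu_m\le5\Sigma(h)+c\int_Ehg_{\nu'}+c\int_Eh\,d\ell\le c_\star\Sigma(h). \tag{14}$$
Taking $h=\lambda$ completes the proof of (i).

**Step 3. Statement (ii).** By (14), $V_m/m\le\int(\lambda\wedge A)\,d\mu_m+c_\star\Sigma((\lambda-A)_+)$. It is thus enough to prove $\limsup\int h\,d\mu_m\le\Sigma(h)$ for bounded $h\ge0$ and any sequence of censoring laws. Passing to a subsequence, we may assume that $\nu_m\to\nu$, so that $\mu_m\to\mu=\mu[\nu]$. Some mass may escape to $0$ or to $\infty$.

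Let $L_0$ be the infimum of the $t\ge0$ such that $\ell(\{h>t\}\cap(0,1))<\infty$, and define $L_\infty$ likewise with $(1,\infty)$. For $\varepsilon>0$, the set
$$E=\{x<1:h(x)>L_0+\varepsilon\}\cup\{x>1:h(x)>L_\infty+\varepsilon\}$$
has finite $\ell$-measure. By (2), for $A>1$,
$$\int h\,d\mu_m\le\int_{1/A}^Ah\,d\mu_m+(L_0+\varepsilon)\mu_m[0,\tfrac1A]+(L_\infty+\varepsilon)\mu_m[A,\infty]+\|h\|_\infty\sqrt{10\,\ell(E\setminus[\tfrac1A,A])}.$$
Let $m\to\infty$ using (11), then $A\to\infty$ and $\varepsilon\to0$. We obtain
$$\limsup\int h\,d\mu_m\le L_0\,\mu\{0\}+\int hg_\nu+L_\infty\,\mu\{\infty\}. \tag{15}$$

We claim that, for every $\nu$ and $\mu=\mu[\nu]$,
$$L_0\,\mu\{0\}+\int hg_\nu\le\Sigma(h). \tag{16}$$
Letting $s\to0$ in $T_\mu(-s)^2=T_\nu(-s)$ gives $q:=\nu\{0\}=\mu\{0\}^2$. Choose $\beta_r\in\mathcal F$ with $q\delta_0+(1-q)\beta_r\to\nu$, and choose $\varepsilon_r\to0$ below the support of $\beta_r$. For $t<L_0$, the set $\{h>t\}\cap(0,\varepsilon_r)$ has infinite $\ell$-measure. By Section 5.3, there is therefore $\alpha_r\in\mathcal F$, supported in $(0,\varepsilon_r)$, with $\int hg_{\alpha_r}\ge L_0-1/r$.

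The measures $\nu^{(r)}=q\alpha_r+(1-q)\beta_r\in\mathcal F$ converge to $\nu$. The explicit formula for the densities shows that $g_{\alpha_r}$ vanishes outside $(0,\varepsilon_r)$, and that $g_{\nu^{(r)}}\ge\sqrt q\,g_{\alpha_r}$ on this interval. Together with (11), this gives $\Sigma(h)\ge\sqrt q\,L_0+\int_{1/A}^Ahg_\nu$ for all $A$, which proves (16).

Finally, let $a=\mu[0,\infty)$. Letting $s\to\infty$ gives $\nu[0,\infty)=a^2$. If $a>0$, the restrictions of $\mu/a$ and $\nu/a^2$ to $[0,\infty)$ are again related as in Lemma 5.2. Applying (16) to them, the first two terms on the right of (15) sum to at most $a\Sigma(h)$. This is trivially true if $a=0$. By (3), $L_\infty\le\Sigma(h)$, so the last term is at most $(1-a)\Sigma(h)$. □

**5.5. Proof of Proposition 2.3.** For $a<\tau$, we have $w\ge w(a)\mathbf 1_{[0,a]}$. We compare with the Legendre polynomials through (1). They satisfy $\mathrm{Leg}_j(\pm1)^2=1$ and $\sin\theta\,\mathrm{Leg}_j(\cos\theta)^2\le2/(\pi j)$ for $j\ge1$ (Szegő, 1975, Theorem 7.3.3). Hence
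$$\rho_m(0)\le\frac{m^2}{a\,w(a)},\qquad k_m(x)\le\frac m{w(a)\sqrt{x(a-x)}}\quad(0<x<a).$$
The second bound gives $\nu_m[0,a']=O(1/m)$ for every $a'<\tau$. As $\nu_m$ is carried by $(0,\tau]$, we get $\nu_m\to\delta_\tau$, and $\mu_m$ converges to the arcsine law. By (11), $\liminf V_m/m\ge I$.

The arcsine law has no atom at $0$, so (11) also gives the convergence of $\int(\lambda\wedge A)\,d\mu_m$ to the corresponding arcsine integral. If $\lambda\in\mathbb L^q(0,\tau)$, then (2), the bound on $\rho_m(0)$ and Markov's inequality give $\mu_m\{\lambda>t\}=O(t^{-q/2})$, uniformly in $m$. For $q>2$, it follows that $\sup_m\int(\lambda-A)_+d\mu_m\to0$ as $A\to\infty$. □

**5.6. Proof of Proposition 2.4.** Without censoring, the ordered points $\xi_i$ have a density $f$ proportional to $\prod_{i<j}(x_j-x_i)_+^2\prod_iw(x_i)$. Since $u\mapsto u_+^2$ is log-concave, $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Under such a density, bounded nondecreasing functions are nonnegatively correlated (Karlin and Rinott, 1980). With $W=\prod_iS_C(\xi_i)$, which is nonincreasing, we have
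$$V_m(\lambda,C)=\frac{\mathbb E\big[W\sum_i\lambda(\xi_i)\big]}{\mathbb EW},\qquad V_m(\lambda,\infty)=\mathbb E\sum_i\lambda(\xi_i).$$
Both inequalities follow, after truncating the sum. □

**5.7. Proof of Theorem 3.1.** Write $\kappa=\rho_m(0)$. A tilde refers to a comparison hazard $\tilde\lambda$.

(i) Here $d\sigma=(2+\lambda)w\,dx$, so (5) reads
$$\kappa=2m+V_m,\qquad\int x(2+\lambda(x))\rho_m(x)\,dx=m^2. \tag{17}$$
By (1), $\kappa=k_m(0)$ can only increase when $w$ decreases.

(ii) If $h$ is integrable and vanishes outside $[0,x_0]$, Proposition 2.1 gives, for every $A>0$,
$$\int|h|\rho_m\le8\kappa\int|h|\mathbf 1_{\{|h|>A\}}+8A\sqrt{\kappa x_0}. \tag{18}$$
Since $\kappa\ge2m$, the left side is $o(\kappa)$ as $m\to\infty$, uniformly over the weights. For a hazard $\tilde\lambda=\beta+h$, (17) gives $\tilde\kappa=(2+\beta)m+o(\tilde\kappa)$, so that $\tilde V_m/m\to\beta$.

If $\Lambda(x)\le\beta x$ for $x\ge x_0$, take $h=\lambda\mathbf 1_{[0,x_0]}$, so that $\Lambda\le\tilde\Lambda$. If $\Lambda(x)\ge\beta x$ for $x\ge x_0$, take $h=-\beta\mathbf 1_{[0,x_0]}$, so that $\Lambda\ge\tilde\Lambda$. We conclude by (i).

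(iii) Both conditions are sufficient by (ii).

Suppose that $\Lambda(a)/a\to\infty$ along a sequence of integers $a$. Fix an integer $M\ge1$ and let $m=Ma$. The Legendre kernel provides $p\in\mathcal P_m$ with $\int_0^ap^2=1$ and $p(0)^2=\max_{[0,a]}p^2=m^2/a$. By the extremal property of Chebyshev polynomials, $p(x)^2\le(m^2/a)(4x/a)^{2m-2}$ for $x\ge a$. Hence
$$\|p\|_w^2\le1+e^{-\Lambda(a)}\frac{m^2}a\Big(\frac4a\Big)^{2m-2}\frac{(2m-2)!}{2^{2m-1}}\le1+e^{-\Lambda(a)}M^2a\,(4M)^{2Ma}.$$
This is at most $2$ for large $a$, and then $\kappa\ge Mm/2$. As $M$ is arbitrary, $V_m/m$ is unbounded.

Suppose now that $\Lambda(x)\le\beta x$ for $x\ge x_0$, where $\beta>0$, and that $\Lambda(a)/a\to0$ along a sequence $a\to\infty$. Set
$$\tilde\lambda=\lambda\mathbf 1_{[0,x_0]}+\beta\mathbf 1_{[0,\Lambda(a)/\beta]}+2\beta\mathbf 1_{[a/2,\infty)}.$$
Checking on $[0,x_0]$, $[x_0,a]$ and $[a,\infty)$ shows that $\Lambda\le\tilde\Lambda$. Choose $m=m(a)$ with $1+\Lambda(a)=o(m)$ and $m=o(a)$. By (17) and (18), $\tilde\kappa=O(m)$. We bound the contributions of the three terms of $\tilde\lambda$ by (18), (2) and (17) respectively:
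$$V_m\le\tilde V_m\le o(m)+8\sqrt{\beta\tilde\kappa\Lambda(a)}+2\beta m^2/a=o(m).$$
Thus $\liminf V_m/m=0$.

(iv) Write $a=a_m$. For almost every $x\ge a$, we have $x(2+\lambda(x))\ge2x+\Lambda(x)\ge8m$. By (17) and (2),
$$\frac{7m}8\le\int_0^a\rho_m\le8\sqrt{\kappa a},$$
which gives the lower bound.

Let $b=8m/a$, so that $w(x)\ge e^{-bx}$ on $[0,a]$. The $m\times m$ Jacobi matrix of the Laguerre polynomials has absolute row sums at most $4m$. Thus $\int xp^2e^{-bx}\le(a/2)\int p^2e^{-bx}$ for $p\in\mathcal P_m$. The Laguerre polynomials equal $1$ at the origin, so Markov's inequality gives
$$p(0)^2\le mb\int_0^\infty p^2e^{-bx}\le2mb\int_0^ap^2e^{-bx}\le\frac{16m^2}a\|p\|_w^2.\qquad\square$$

**5.8. Proof of Corollary 3.1.** The Gamma case follows from Theorem 3.1 (ii). The Weibull case with $\alpha>1$ and the Gompertz–Makeham case follow from (iv), with $a_m\asymp m^{1/\alpha}$ and $a_m\asymp\log m$.

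In the remaining cases $\Lambda(x)=o(x)$, so $\rho_m(0)\sim2m$. With constants $c$ depending on the model, (2) gives
$$V_m\le\int_0^\infty\min\Big(m,\ c\sqrt{m\,|\{\lambda>t\}|}\Big)\,dt. \tag{19}$$

For the Weibull law with $1/2<\alpha<1$, we have $|\{\lambda>t\}|=ct^{-1/(1-\alpha)}$, and (19) is $O(m^\alpha)$. By (17), $\int_0^m\rho_m\ge m/2$, so $V_m\ge m\lambda(m)/2\asymp m^\alpha$.

The hazards in the last row satisfy $\lambda(x)\le c\min(x^{-\gamma},x^{-3/4})$ for some $\gamma\in(0,1/2)$, so (19) is $O(\sqrt m)$. Conversely, $w\le e^{-2x}$ and (1) give $\rho_m\ge e^{-\Lambda}\sum_{j<m}\varphi_j^2$. For fixed $x>0$, Fejér's formula (Szegő, 1975, Theorem 8.22.1) reads
$$\varphi_j(x)=\sqrt{2/\pi}\,(2jx)^{-1/4}\cos\big(2\sqrt{2jx}-\pi/4\big)+O(j^{-3/4}).$$
Hence $\sum_{j<m}\varphi_j(x)^2\sim\sqrt{2m}/(\pi\sqrt x)$, and Fatou's lemma yields $\liminf V_m/\sqrt m>0$. □
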